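# A short convergence proof for a regularized gradient-projection algorithm with a nonexpansive semigroup and a generalized equilibrium problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Okeke and Mewomo for a regularized gradient-projection algorithm in Hilbert space. Their proof treats the equilibrium step as firmly nonexpansive. We assume only that it is uniformly averaged, and we show by an example in the plane that the theorem is false if nothing of this kind is assumed. The proof does not compare consecutive iterates and uses no auxiliary lemma on real sequences. It also removes the four bounded variation conditions on the parameters and the condition on the increments of the averaging times.

**Mathematics subject classification:** 47H09; 47H10; 47H20; 47J25.

**Keywords and phrases:** Nonexpansive semigroup; generalized equilibrium problem; gradient-projection algorithm; averaged mapping; strong convergence.

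## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. For $c>0$, we call a mapping $U$ *$c$-firm* if
$$\|Ux-Uy\|^2+c\,\|(x-Ux)-(y-Uy)\|^2\le\|x-y\|^2$$
on its domain. These are the averaged mappings. They are nonexpansive, and $c=1$ means firmly nonexpansive. The mapping $U$ is *$\eta$-strongly monotone* if $\langle Ux-Uy,x-y\rangle\ge\eta\|x-y\|^2$, and *$\nu$-inverse strongly monotone* ($\nu$-ism) if $\langle Ux-Uy,x-y\rangle\ge\nu\|Ux-Uy\|^2$, where $\eta,\nu>0$.

A *nonexpansive semigroup* on $H$ is a family $\mathcal T=\{G(s):s\ge0\}$ of nonexpansive self-mappings of $H$ with $G(0)=I$, $G(s+h)=G(s)G(h)$ and continuous orbits. We write $\operatorname{Fix}(\mathcal T)$ for the set of its common fixed points and put
$$M_\sigma y=\frac1\sigma\int_0^\sigma G(s)y\,ds,\qquad \sigma>0.$$

Given $F:C\times C\to\mathbb R$ and $\psi:D\to H$, where $C\subset D\subset H$, the generalized equilibrium problem has the solution set
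$$GEP(F,\psi)=\{x\in C: F(x,y)+\langle\psi x,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$
The usual conditions on $F$ are that, for $x,y,w\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{s\downarrow0}F(sw+(1-s)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

For a differentiable convex function $g:C\to\mathbb R$, let $\Gamma$ be its set of minimizers. The gradient-projection mapping and its regularization are
$$T=P_C(I-\gamma\nabla g),\qquad T_\lambda=P_C\big(I-\gamma(\nabla g+\lambda I)\big).$$

In 2010, Tian [13] combined the viscosity method with Yamada's hybrid steepest descent method [16]. In 2011, Xu [15] analysed gradient projection through the averagedness of $T$. Shehu [10] used the means $M_\sigma$ together with a generalized equilibrium step, and Tian and Jiao [14] used $T_\lambda$ together with an equilibrium step.

In 2018, Okeke and Mewomo [8] merged these schemes into the following one, started at $x_1$:
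$$\begin{cases}u_n\in C,\quad F(u_n,y)+\langle\psi x_n,y-u_n\rangle+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\[1mm] y_n=\alpha_ntf(x_n)+(I-\alpha_n\mu S)T_{\lambda_n}u_n,\\[1mm] x_{n+1}=\beta_nx_n+(1-\beta_n)M_{t_n}y_n.\end{cases}\tag{1}$$
The scheme presupposes that $x_n\in D$. This is automatic when $D=H$, and is tacit in [8], where $D=C$. The data satisfy the following hypotheses.

- (H1) $F$ satisfies (A1)–(A4), $\nabla g$ is $1/L$-ism, and $0<\gamma<2/L$.
- (H2) $f:H\to H$ is a contraction with constant $l\in(0,1)$, and $S:C\to H$ is $\eta$-strongly monotone and $k$-Lipschitz. Moreover $0<\mu<2\eta/k^2$ and $0<t<\tau/l$, where $\tau=\mu(\eta-\mu k^2/2)$.
- (H3) $\mathcal T$ is a nonexpansive semigroup on $H$, and $\Upsilon:=\operatorname{Fix}(\mathcal T)\cap\Gamma\cap GEP(F,\psi)\ne\emptyset$.
- (H4) $\alpha_n\in(0,1)$, $\beta_n\in[0,1]$, $\lambda_n\ge0$, $r_n,t_n>0$, and
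$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\beta_n\to0,\quad\lambda_n/\alpha_n\to0,\quad\liminf r_n>0,\quad t_n\to\infty.$$

Their main result reads as follows.

**Statement** ([8, Theorem 2]). *Assume (H1)–(H4). Let $\psi$ be monotone, let $0<\lambda_n<2/\gamma-L$, and suppose that*
$$\{\alpha_n\},\{\beta_n\},\{\lambda_n\},\{r_n\}\text{ have bounded variation},\qquad\frac{t_n-t_{n-1}}{t_n\,\alpha_n(1-\beta_n)}\to0.\tag{2}$$
*Then $\{x_n\}$ converges strongly to the point $z=P_\Upsilon(I-\mu S+tf)z$.*

One hypothesis has to be made explicit. Write $u_n=R_{r_n}x_n$ for the first line of (1). In [8] this step is also written $u_n=Q_{r_n}x_n$, where $Q_r$ is the resolvent of $F$, and it is treated as a firmly nonexpansive mapping that fixes $GEP(F,\psi)$; see (16) and (36) there. That property does not follow from the monotonicity of $\psi$. Without it the Statement is false, even when both descriptions of $u_n$ hold (Example 1). We assume it in a weaker form:

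- (R) There is $c>0$ such that every $R_{r_n}$ is $c$-firm.

In this paper we prove the conclusion of the Statement from (H1)–(H4) and (R) alone. The case $c=1$ contains the theorem as it is understood in the proof in [8]. Smaller values of $c$ cover the customary setting, in which $\psi$ is $\nu$-ism and $\sup r_n<2\nu$. Condition (2) is not needed.

The argument of [8] first proves $x_{n+1}-x_n\to0$, which is where (2) is used, and then derives a chain of residual estimates for the whole sequence. We look only at the indices where the distance to $z$ fails to shrink by a prescribed factor. At those indices a single inequality, (10) below, forces both the residuals and the distance to $z$ to tend to zero.

Selecting indices in this way is an idea of Maingé [7], developed by Saejung and Yotkaew [9]; see [3, Lemma 3.1] for a recent variant. The closest general theorem known to us is that of Aoyama and Kohsaka [1]. It requires a form of strong quasi-nonexpansiveness, which we do not ask of the means $M_{t_n}$. Our choice of indices makes the scalar lemmas of this approach unnecessary. A direct estimate replaces the lemma of Shimizu and Takahashi [11], on which [8] relies.

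## 2 Preliminaries

We use basic Hilbert space facts freely. In particular, the fixed point set of a nonexpansive mapping on a closed convex set is closed and convex. The only other result quoted in the convergence proof says that the first line of (1) is solvable.

**Lemma 1** ([4, 6]). *If $F$ satisfies (A1)–(A4), $r>0$ and $x\in H$, then there is a unique $u=Q_rx\in C$ such that $F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$.*

Thus $R_r=Q_r(I-r\psi):D\to C$, and $\operatorname{Fix}(R_r)=GEP(F,\psi)$ by definition. The next two lemmas are classical in substance, and we prove them in full.

**Lemma 2.** *Let $F$ satisfy (A1)–(A4) and let $r,s>0$.*

*(a) $\|x-R_sx\|\le(1+s/r)\|x-R_rx\|$ for $x\in D$.*

*(b) If $\psi=0$, then $R_r$ is $1$-firm. If $\psi$ is $\nu$-ism and $r<2\nu$, then $R_r$ is $(1-\frac r{2\nu})$-firm.*

*Proof.* Let $u=R_rx$, $u'=R_sx'$, $a=x-u$, $a'=x'-u'$ and $w=\psi x-\psi x'$. Test the inequality defining $u$ at $u'$, and the one defining $u'$ at $u$. Adding them and using (A2) gives
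$$\langle u-u',\,a/r-a'/s\rangle\ge\langle u-u',w\rangle.\tag{3}$$

(a) If $x'=x$, then $w=0$ and $u-u'=a'-a$. So (3) gives $\|a'\|^2\le(1+s/r)\langle a,a'\rangle$, and (a) follows.

(b) Take $s=r$ and $e=a-a'$, so that $x-x'=(u-u')+e$. If $\psi=0$, then (3) gives $\langle u-u',e\rangle\ge0$. If $\psi$ is $\nu$-ism, it gives
$$\langle u-u',e\rangle\ge r\nu\|w\|^2-r\langle e,w\rangle\ge-\frac r{4\nu}\|e\|^2.$$
Now expand $\|(u-u')+e\|^2$. □

The mapping $T$ is $R_\gamma$ for the data $F=0$, $\psi=\nabla g$. Hence, under (H1), $T$ is $c'$-firm with $c'=1-\gamma L/2$. Also $\operatorname{Fix}(T)=\Gamma$, by the first-order optimality condition.

Part (a) of the next lemma is Browder's demiclosedness principle. Part (b) is the averaging argument of nonlinear ergodic theory [2, 12].

**Lemma 3.** *Let $w_j\rightharpoonup q$.*

*(a) If $U$ is nonexpansive on a set containing $q$ and all $w_j$, and $w_j-Uw_j\to0$, then $Uq=q$.*

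*(b) If $\operatorname{Fix}(\mathcal T)\neq\emptyset$ and $w_j=M_{\sigma_j}y_j$, with $\{y_j\}$ bounded and $\sigma_j\to\infty$, then $q\in\operatorname{Fix}(\mathcal T)$.*

*Proof.* For $p\in H$, the function $\ell(x)=\|x-p\|^2-\|x-q\|^2$ is continuous and affine, so $\ell(w_j)\to\|q-p\|^2$. Thus $p=q$ whenever $\ell(w_j)\le o(1)$.

(a) Take $p=Uq$ and use $\|w_j-Uq\|\le\|w_j-Uw_j\|+\|w_j-q\|$.

(b) Fix $h>0$, take $p=G(h)q$, and put $\phi_j(s)=\|G(s)y_j-p\|^2$. Since $\mathcal T$ has a fixed point, the $\phi_j$ have a common bound $K$. Nonexpansiveness of $G(h)$ gives $\ell(G(s)y_j)\le\phi_j(s)-\phi_j(s+h)$. Averaging over $0\le s\le\sigma_j$, we get
$$\ell(w_j)\le\frac1{\sigma_j}\Big(\int_0^h\phi_j-\int_{\sigma_j}^{\sigma_j+h}\phi_j\Big)\le\frac{Kh}{\sigma_j}\to0.\qquad\square$$

## 3 Main Results

In Lemmas 4 and 5 we assume (H1)–(H4) and (R), and the sequences are those of (1). Put $B=\mu S-tf$ and $\kappa=\tau-tl>0$. After discarding finitely many indices, we may suppose that $\alpha_n\tau\le1/2$ and $\gamma\lambda_n\le\kappa\alpha_n/2$ for all $n$.

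**Lemma 4.** *There is a unique $z$ with $z=P_\Upsilon(I-B)z$. The sequences $\{x_n\}$ and $\{y_n\}$ are bounded. With $d_n=\|x_n-z\|$ and $\rho_n=d_n-\|Tu_n-z\|$, we have $\rho_n\ge0$ and*
$$d_{n+1}\le\beta_nd_n+(1-\beta_n)\|y_n-z\|,\tag{4}$$
$$\|y_n-z+\alpha_nBz\|\le(1-\kappa\alpha_n)d_n-\tfrac12\rho_n+\gamma\lambda_n(d_n+\|z\|).\tag{5}$$

*Proof.* As in [13, 16], the mapping $I-\alpha_n\mu S$ is $(1-\alpha_n\tau)$-Lipschitz. This follows by expanding the square, because
$$1-2\alpha_n\mu\eta+\alpha_n^2\mu^2k^2\le1-2\alpha_n\tau\le(1-\alpha_n\tau)^2.$$
The set $\Upsilon$ is closed and convex, being the common fixed point set of $R_{r_1}|_C$, $T$ and $\mathcal T$. So $P_\Upsilon(I-\alpha_1B)$ is a contraction of $\Upsilon$ with constant $1-\kappa\alpha_1$, and it has a unique fixed point $z$. For every $\alpha>0$, the equation $z=P_\Upsilon(I-\alpha B)z$ is equivalent to
$$z\in\Upsilon,\qquad\langle Bz,q-z\rangle\ge0\quad\text{for all }q\in\Upsilon.\tag{6}$$
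This proves the first assertion.

The mappings $M_{t_n}$, $R_{r_n}$ and $T$ are nonexpansive and fix $z$. This gives (4) and $\|Tu_n-z\|\le\|u_n-z\|\le d_n$. For $v_n=T_{\lambda_n}u_n$ we have
$$\|v_n-Tu_n\|\le\gamma\lambda_n\|u_n\|\le\gamma\lambda_n(d_n+\|z\|).\tag{7}$$
Since $z-\alpha_nBz=\alpha_ntf(z)+(I-\alpha_n\mu S)z$,
$$\|y_n-z+\alpha_nBz\|\le\alpha_ntl\,d_n+(1-\alpha_n\tau)\big(d_n-\rho_n+\|v_n-Tu_n\|\big),$$
and (5) follows. Finally, (5) implies
$$\|y_n-z\|\le\Big(1-\frac{\kappa\alpha_n}2\Big)d_n+\frac{\kappa\alpha_n}2K,\qquad K=\|z\|+\frac2\kappa\|Bz\|.\tag{8}$$
By (4), (8) and induction, $d_n$ and $\|y_n-z\|$ are at most $\max\{d_1,K\}$. □

**Lemma 5.** *Let*
$$J=\{n:\ \|y_n-z\|>(1-\kappa\alpha_n/2)\,d_n\}.\tag{9}$$
*If $J$ is infinite, then $x_n\to z$ and $y_n\to z$ as $n\to\infty$ in $J$.*

*Proof.* All limits are taken along $J$. For $n\in J$, the unit vector $e_n=(y_n-z)/\|y_n-z\|$ is defined, and the left side of (5) is at least $\|y_n-z\|+\alpha_n\langle Bz,e_n\rangle$. Using (9) and dividing by $\alpha_n$, we obtain
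$$\frac\kappa2\,d_n+\frac{\rho_n}{2\alpha_n}\le-\langle Bz,e_n\rangle+o(1).\tag{10}$$
The right side is bounded, so $\rho_n\to0$. By the firmness of $R_{r_n}$ and $T$,
$$c\|x_n-u_n\|^2+c'\|u_n-Tu_n\|^2\le d_n^2-\|Tu_n-z\|^2\le2d_n\rho_n\to0.$$
Together with (7) and $y_n-v_n=\alpha_n(tf(x_n)-\mu Sv_n)\to0$, this gives $y_n-x_n\to0$.

Suppose that $d_n\not\to0$. Pass to a subsequence of $J$ on which $d_n\to d>0$ and $x_n\rightharpoonup q$. Then $u_n\rightharpoonup q$, so $q\in C$. Moreover:

- $q\in\Gamma$ by Lemma 3(a), since $u_n-Tu_n\to0$.
- $q\in GEP(F,\psi)$ by Lemmas 2(a) and 3(a), since $\|x_n-R_{r_1}x_n\|\le(1+r_1/r_n)\|x_n-u_n\|\to0$.
- $q\in\operatorname{Fix}(\mathcal T)$ by Lemma 3(b), since $\|x_n-M_{t_{n-1}}y_{n-1}\|=O(\beta_{n-1})\to0$.

Thus $q\in\Upsilon$. As $e_n\rightharpoonup(q-z)/d$, (10) and (6) give $\kappa d/2\le-\langle Bz,q-z\rangle/d\le0$, a contradiction. □

**Theorem 1.** *Assume (H1)–(H4) and (R). Then every sequence $\{x_n\}$ generated by (1) converges strongly to the unique point $z$ satisfying $z=P_\Upsilon(I-\mu S+tf)z$.*

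*Proof.* Let $\varepsilon>0$ and $\delta_n=\kappa\alpha_n(1-\beta_n)/2$. For $n\notin J$, (4) gives $d_{n+1}\le(1-\delta_n)d_n$. By (4) and Lemma 5, there is $N$ such that $d_{n+1}\le\varepsilon$ for all $n\in J$ with $n\ge N$. By induction,
$$d_{n+1}\le\max\Big\{\varepsilon,\ d_N\prod_{i=N}^n(1-\delta_i)\Big\},\qquad n\ge N.$$
The product tends to $0$ because $\sum\delta_i=\infty$. Since $\varepsilon$ was arbitrary, $d_n\to0$. □

The convergence proof is now complete. We next show that (R) cannot simply be omitted.

**Example 1.** Let $H=C=\mathbb R^2$, with coordinates $(\xi,\zeta)$, and put
$$\varphi(\xi,\zeta)=-\xi+\max\{\zeta,0\},\quad F(x,y)=\varphi(y)-\varphi(x),\quad\psi(\xi,\zeta)=(-\zeta,\xi),\quad g(\xi,\zeta)=\xi^2/2.$$
The mapping $\psi$ is linear and monotone. Take $G(s)=S=I$, $f=0$, $L=\gamma=\eta=k=\mu=1$, $l=t=1/2$, and
$$\alpha_n=\beta_n=(n+1)^{-1/2},\qquad\lambda_n=(n+1)^{-1},\qquad r_n=1,\qquad t_n=n.$$
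A point $p$ lies in $GEP(F,\psi)$ exactly when $-\psi p\in\partial\varphi(p)$, that is, when $p=(0,-1)$. This point minimizes $g$. So $\Upsilon=\{(0,-1)\}$, and all hypotheses of the Statement hold.

Let $x=(\xi,0)$ with $-1\le\xi\le0$, and let $u=(\xi+1,0)$. Both $x-u=(-1,0)$ and $x-u-\psi x=(-1,-\xi)$ lie in $\partial\varphi(u)=\{-1\}\times[0,1]$. Hence $u=Q_1x=R_1x$. Starting from $x_1=0$, the scheme therefore gives $x_n=(\xi_n,0)$ with
$$\xi_{n+1}=\beta_n\xi_n-(1-\beta_n)(1-\alpha_n)\lambda_n(1+\xi_n)\in[-1,0].$$
Both descriptions of $u_n$ in [8] hold at every step. Yet $|\xi_{n+1}|\le\beta_n+\lambda_n$, so $x_n\to(0,0)\notin\Upsilon$.

*Remark 1.* Suppose that $\psi$ is monotone and uniformly continuous on bounded sets; such continuity is used tacitly in [8, Lemma 11]. Then (R) can be replaced by the following condition on the iterates alone, which for $c=1$ is inequality (36) of [8]:
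$$\|u_n-p\|^2+c\|x_n-u_n\|^2\le\|x_n-p\|^2\qquad(p\in\Upsilon,\ n\ge1).$$
Indeed, beyond this inequality, (R) served only to provide a nonexpansive mapping with fixed point set $GEP(F,\psi)$. The bifunction
$$\widetilde F(x,y)=F(x,y)+\langle\psi x,y-x\rangle\tag{11}$$
satisfies (A1)–(A4), and its resolvent $U$ with parameter $1$ is such a mapping. The first line of (1) says that $u_n=U(u_n+w_n)$, where $w_n=(x_n-u_n)/r_n+\psi u_n-\psi x_n$. So $\|u_n-Uu_n\|\le\|w_n\|\to0$ along $J$, and Lemma 3(a) again gives $q\in GEP(F,\psi)$.

**Corollary 1.** *Under (H1)–(H4), the conclusion of Theorem 1 holds in each of the following cases:*

*(a) $\psi=0$;*

*(b) $\psi$ is $\nu$-ism and $\sup r_n<2\nu$;*

*(c) $\psi:C\to H$ is monotone and weakly continuous on line segments, $x_1\in H$, and $\psi x_n$ is replaced by $\psi u_n$ in (1).*

*Proof.* In cases (a) and (b), Lemma 2(b) gives (R). Case (c) is case (a), with $D=H$, for the bifunction (11), which again satisfies (A1)–(A4). □

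We also recover [8, Corollary 1] under (R).

**Corollary 2.** *Assume (H1), (H3), (H4) and (R), and let $f:H\to H$ be a contraction with constant $l\in(0,1)$. If the second line of (1) is replaced by $y_n=\alpha_nf(x_n)+(1-\alpha_n)T_{\lambda_n}u_n$, then $\{x_n\}$ converges strongly to the unique point $z=P_\Upsilon f(z)$.*

*Proof.* Take $S=I$, $\eta=k=1$ and $\mu=t=1-l$, so that $\tau=\mu(1+l)/2>tl$. Apply Theorem 1 with $\alpha_n/\mu$ in place of $\alpha_n$, starting from an index beyond which $\alpha_n<\mu$. Condition (6) then says that $z=P_\Upsilon f(z)$. □

## 4 Application

Let $A$ be a maximal monotone operator whose domain is dense in $H$. By [5], $-A$ generates a nonexpansive semigroup $\mathcal T=\{G(s)\}$ on $H$ with $\operatorname{Fix}(\mathcal T)=A^{-1}0$. Assume (H1) and (H4), let $\psi:H\to H$ be $\nu$-ism with $\sup r_n<2\nu$, and suppose that $A^{-1}0\cap\Gamma\cap GEP(F,\psi)\neq\emptyset$. By Lemma 2(b) and Corollary 2 with $f=0$, for every $x_1\in H$ the iteration
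$$x_{n+1}=\beta_nx_n+\frac{1-\beta_n}{t_n}\int_0^{t_n}G(s)\big[(1-\alpha_n)T_{\lambda_n}Q_{r_n}(x_n-r_n\psi x_n)\big]\,ds$$
converges strongly to the element of least norm in that intersection.
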